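# Consistent and most robust extensions via graph coloring and minimum cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given positive and negative binary examples in which some bits are missing. Boros, Ibaraki and Makino located the boundary of tractability for explaining such data by an unrestricted Boolean function. With at most two missing bits per example, deciding whether a consistent extension exists is NP-complete. With at most one, even a most robust extension can be found in polynomial time. We give short proofs of both statements. For the first, the two missing bits of an example encode one of four colors of a graph vertex. For the second, comparing the unknown function with the parity function turns the problem into a single minimum cut computation.

*Keywords:* Logical analysis of data; Partially defined Boolean functions; Missing bits; Graph coloring; Minimum cuts; NP-completeness

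## 1. Introduction

A basic task in the logical analysis of data is to find a Boolean function that takes the value 1 on a set $T$ of positive examples and the value 0 on a set $F$ of negative examples (see, e.g., [2,6]). If any function is allowed and the examples are completely known, this is possible exactly when $T\cap F=\emptyset$.

Incomplete records make the question nontrivial. Suppose, for instance, that the examples are inspection reports on working and faulty devices, and that some checks were skipped. We may ask whether the blanks can be filled so that no working device has the same report as a faulty one. We may also ask how few blanks must be filled to guarantee this, whatever is entered in the others. These are the problems of finding a *consistent extension* (CE) and a *most robust extension* (MRE).

Boros, Ibaraki and Makino [1,3] introduced these problems and classified their complexity for many function classes. For the class $\mathcal C_{\rm all}$ of all Boolean functions they obtained the following dichotomy.

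(i) CE is NP-complete, and hence MRE is NP-hard, when every example has at most two missing bits [3, Theorem 5].

(ii) MRE, and hence CE, is solvable in polynomial time when every example has at most one missing bit [3, Theorems 4 and 19].

No single theorem is designated as the main one in [3]. We take this dichotomy as its main result, since it settles the unrestricted problem and accounts for the two longest proofs there. Statement (i) is proved in an appendix, by a reduction from 3-SAT that uses 24 vectors for each clause. Statement (ii) is derived through eight lemmas, which lead to a maximum antichain problem. Later work has compared further notions of extension [4], and has studied a bounded number of missing entries per vector in other completion problems (e.g., [10]). We are not aware of an earlier simplification of either proof.

In this paper, we prove (i) by a reduction from graph 4-colorability whose verification takes a few lines, and (ii) by a direct reduction to minimum cut. No result of [3] is used.

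Both arguments build on familiar ideas. It is standard to express a coloring by one Boolean variable for each vertex and color. This is done, for example, in the hardness proof for hypergraph 2-colorability, which goes back to Lovász [11] (see [5, Lemma 3.1] for a recent presentation). Our contribution is to place these variables in the hypercube so that every constraint is a two-dimensional face. Enforcing implications by arcs of large capacity is Picard's method for the closure problem [12] (see also [9]). Complementing the variables on one side of a bipartite graph is the usual way of solving bipartite vertex cover by a cut. Parity also appears in [3], in Observation 1 and Lemma 11, and the algorithm there ends with a flow computation as well. The saving here comes from taking the values of the function, rather than the missing bits, as the unknowns.

Section 2 gives the definitions, and Sections 3 and 4 prove (i) and (ii). Table 1 in the last section compares the proofs with the original ones.

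## 2. Preliminaries

### 2.1. Examples with missing bits and their extensions

Our terminology is that of [3]. Let $\mathbb B=\{0,1\}$ and $\mathbb M=\{0,1,*\}$. A *partially defined Boolean function with missing bits (pBmb)* consists of two sets $\widetilde T,\widetilde F\subseteq\mathbb M^n$, whose members we call *examples*. The *label* of an example $a$ is $\ell(a)=1$ if it comes from $\widetilde T$, and $\ell(a)=0$ if it comes from $\widetilde F$. As in [3, Examples 1 and 3], a vector listed in both sets counts as two examples, each with its own missing bits.

Write $AS(a)=\{(a,j)\mid a_j=*\}$, and let $AS$ be the union of these sets over all examples. A *completion* of $a$ is a binary vector obtained by replacing each $*$ with 0 or 1. The set of completions of $a$ is denoted by $K(a)$. A function $f:\mathbb B^n\to\mathbb B$ is

- a *consistent extension* if every example $a$ satisfies $f(x)=\ell(a)$ for some $x\in K(a)$;
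- a *robust extension* if every example $a$ satisfies $f(x)=\ell(a)$ for all $x\in K(a)$.

For $Q\subseteq AS$ and $\alpha\in\mathbb B^Q$, let $(\widetilde T^\alpha,\widetilde F^\alpha)$ be the pBmb in which the bits of $Q$ have been filled in according to $\alpha$. We call $\alpha$ a *robust assignment*, of size $|Q|$, if this pBmb has a robust extension. When the size is as small as possible, such an extension is a *most robust extension* of $(\widetilde T,\widetilde F)$.

> Problem CE($\mathcal C_{\rm all}$)
> Input: Sets $\widetilde T,\widetilde F\subseteq\mathbb M^n$.
> Question: Is some Boolean function a consistent extension of $(\widetilde T,\widetilde F)$?

> Problem MRE($\mathcal C_{\rm all}$)
> Input: Sets $\widetilde T,\widetilde F\subseteq\mathbb M^n$.
> Output: A robust assignment $\alpha$ of minimum size together with a robust extension of $(\widetilde T^\alpha,\widetilde F^\alpha)$, or NO if no consistent extension exists.

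### 2.2. Colorings and cuts

We need two classical facts.

First, a *$k$-coloring* of a simple graph assigns one of $k$ colors to each vertex so that adjacent vertices receive different colors. Deciding 3-colorability is NP-complete [8]. The same holds for 4-colorability, as one sees by adding a vertex adjacent to all the others.

Second, consider a directed network with source $s$, sink $t$ and nonnegative integer capacities. A *cut* is a node set $S$ with $s\in S$ and $t\notin S$, and $\operatorname{cap}(S)$ is the total capacity of the arcs leaving $S$. The maximum flow value equals the minimum cut capacity, and the augmenting path algorithm finds a maximum flow and a minimum cut [7]. Each search for an augmenting path takes time linear in the size of the network, and each augmentation raises the flow value by at least 1.

## 3. Problem CE

An example with two missing bits has four completions, which we shall read as four colors.

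**Theorem 1** ([3, Theorem 5]). *The restriction of* CE($\mathcal C_{\rm all}$) *to instances with at most two missing bits in each example is* NP-*complete.*

**Proof.** A consistent extension exists exactly when one completion of each example can be chosen so that no vector is chosen for both labels. Hence the problem is in NP.

Let $G=(V,E)$ be a simple graph. We use one coordinate for each vertex and two further coordinates, and write vectors as $(x,c)$ with $x\in\mathbb M^V$ and $c\in\mathbb M^2$. Let $\mathbf 0\in\mathbb B^V$ be the zero vector and $e_v\in\mathbb B^V$ the unit vector of $v$. For $uv\in E$, let $z_{uv}\in\mathbb M^V$ have $*$ in positions $u$ and $v$, and 0 elsewhere. Put

$$
\begin{aligned}
\widetilde T&=\{(e_v,{*}{*})\mid v\in V\}\ \cup\ \{(\mathbf 0,c),\ (e_u+e_v,c)\mid uv\in E,\ c\in\mathbb B^2\},\\
\widetilde F&=\{(z_{uv},c)\mid uv\in E,\ c\in\mathbb B^2\}.
\end{aligned}
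$$

This pBmb can be constructed in polynomial time, and each example has zero or two missing bits. The completions of the negative example $(z_{uv},c)$ are

$$
(\mathbf 0,c),\qquad (e_u,c),\qquad (e_v,c),\qquad (e_u+e_v,c). \tag{1}
$$

We show that a consistent extension exists if and only if $G$ is 4-colorable.

Let $f$ be a consistent extension. For each $v\in V$, the positive example $(e_v,{*}{*})$ gives some $\gamma(v)\in\mathbb B^2$ with $f(e_v,\gamma(v))=1$. Suppose that $\gamma(u)=\gamma(v)=c$ for an edge $uv$. Then $f$ equals 1 on the two middle vectors of (1). It also equals 1 on the other two, because they belong to $\widetilde T$. This contradicts $(z_{uv},c)\in\widetilde F$. Thus $\gamma$ is a 4-coloring.

Conversely, let $\gamma:V\to\mathbb B^2$ be a 4-coloring, and define

$$
f(x,c)=\begin{cases}0&\text{if } x=e_v \text{ and } c\ne\gamma(v) \text{ for some } v\in V,\\ 1&\text{otherwise.}\end{cases}
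$$

Then $f$ equals 1 on all the vectors $(e_v,\gamma(v))$, $(\mathbf 0,c)$ and $(e_u+e_v,c)$, so every positive example has a true completion. For $uv\in E$ and $c\in\mathbb B^2$, at least one of $\gamma(u)$ and $\gamma(v)$ differs from $c$, so $f$ equals 0 on one of the middle vectors of (1). Hence $f$ is a consistent extension. □

Any solution of MRE answers CE. Therefore MRE($\mathcal C_{\rm all}$) is NP-hard under the same restriction.

## 4. Problem MRE

Throughout this section each example has at most one missing bit, and $m=|\widetilde T|+|\widetilde F|$.

### 4.1. Counting errors

An *error* of a function $f$ is a pair $(a,x)$ such that $a$ is an example, $x\in K(a)$ and $f(x)\ne\ell(a)$. Let $\operatorname{err}(f)$ be the number of errors. A consistent extension makes at most one error on each example, and so has $\operatorname{err}(f)\le m$.

**Lemma 1.** *Let $f$ be a consistent extension with the fewest errors. In each example on which $f$ makes an error, fill in the missing bit so as to avoid that error. The resulting assignment $\alpha$ is a robust assignment of minimum size, and $f$ is a robust extension of $(\widetilde T^\alpha,\widetilde F^\alpha)$.*

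**Proof.** By consistency, an example with an error has a second completion, on which $f$ is correct. Hence $\alpha$ is well defined, has size $\operatorname{err}(f)$, and makes $f$ robust.

Now let $\beta\in\mathbb B^Q$ be any robust assignment, and let $g$ be a robust extension of $(\widetilde T^\beta,\widetilde F^\beta)$. Then $g$ is a consistent extension of $(\widetilde T,\widetilde F)$, and it makes errors only on examples whose missing bit lies in $Q$. Thus $|Q|\ge\operatorname{err}(g)\ge\operatorname{err}(f)$. □

### 4.2. Reduction to minimum cut

Let $\pi(x)=(x_1+\cdots+x_n)\bmod 2$. If an example has two completions, they differ in one position and so have opposite parities.

Let $U$ be the union of the sets $K(a)$. We define a network $N$ on the nodes $U\cup\{s,t\}$, with parallel arcs allowed. Each example $a$ contributes the following arcs.

(A) For each $x\in K(a)$, there is an arc $s\to x$ if $\pi(x)=\ell(a)$, and an arc $x\to t$ otherwise. Its capacity is 1 if $a$ has a missing bit, and $m+1$ if it has none.

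(B) If $K(a)=\{p,q\}$ with $\pi(p)=\ell(a)\ne\pi(q)$, there is an arc $q\to p$ of capacity $m+1$.

With a Boolean function $f$ we associate the cut

$$
S_f=\{s\}\cup\{x\in U\mid f(x)=\pi(x)\}.
$$

Every cut $S$ arises in this way, namely from the function

$$
f(x)=\begin{cases}\pi(x)&\text{if } x\in U\cap S,\\ 1-\pi(x)&\text{if } x\in U\setminus S,\\ 0&\text{if } x\notin U.\end{cases} \tag{2}
$$

**Lemma 2.** *If $f$ is a consistent extension, then $\operatorname{cap}(S_f)=\operatorname{err}(f)\le m$. Otherwise $\operatorname{cap}(S_f)>m$.*

**Proof.** Let $x\in K(a)$. If $\pi(x)=\ell(a)$, then $(a,x)$ is an error exactly when $x\notin S_f$. If $\pi(x)\ne\ell(a)$, it is an error exactly when $x\in S_f$. In both cases, the arc (A) of the pair $(a,x)$ leaves $S_f$ if and only if $(a,x)$ is an error. The arc (B) of $a$ leaves $S_f$ if and only if $q\in S_f$ and $p\notin S_f$, that is, if and only if both $(a,p)$ and $(a,q)$ are errors.

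Consequently, an arc of capacity $m+1$ leaves $S_f$ exactly when $f$ is wrong on all completions of some example, which means that $f$ is not consistent. If no such arc leaves $S_f$, then the leaving arcs have capacity 1 and correspond one-to-one to the errors of $f$. □

**Theorem 2** (cf. [3, Theorem 19]). *On instances with at most one missing bit in each example,* MRE($\mathcal C_{\rm all}$) *is solvable in* $\mathrm O(m(n+m))$ *time.*

**Proof.** If every cut of $N$ has capacity greater than $m$, the answer is NO by Lemma 2. Otherwise take a minimum cut $S$ and define $f$ by (2). By Lemma 2, $f$ is a consistent extension with the fewest errors, and Lemma 1 gives the required assignment. Since $f$ has at most $|U|\le 2m$ true vectors, it can be output as a disjunction of at most $2m$ minterms.

The network has at most $2m+2$ nodes and $3m$ arcs. It is built in $\mathrm O(mn)$ time, using radix sort to identify equal completions. The augmenting path algorithm can be stopped as soon as the flow value exceeds $m$. It therefore needs $\mathrm O(m)$ searches, each taking $\mathrm O(m)$ time. □

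**Example 1.** Let $\widetilde T=\{00,\,1{*}\}$ and $\widetilde F=\{{*}0\}$. The arcs of capacity 1 are $s\to10$, $11\to t$, $s\to00$ and $10\to t$. Those of capacity 4 are $00\to t$, $11\to10$ and $10\to00$. The cut $\{s\}$ has capacity 2, and the paths $s\to00\to t$ and $s\to10\to t$ show that it is minimum. Formula (2) gives $f(00)=f(11)=1$ and $f(10)=0$. So both missing bits have to be filled in: $1{*}$ becomes $11$, and ${*}0$ becomes $10$.

## 5. Conclusion and discussion

We have proved both halves of the dichotomy for $\mathcal C_{\rm all}$ under the hypotheses of [3], relying only on the NP-completeness of graph coloring and on maximum flows. Table 1 compares the arguments.

**Table 1.** Proofs of the dichotomy for $\mathcal C_{\rm all}$

| Missing bits per example | Result | Proof in [3] | Present proof |
|---|---|---|---|
| At most 2 | CE is NP-complete, MRE is NP-hard | From 3-SAT, with 29 families of vectors and a case analysis for each literal of a clause | From 4-colorability, with 4 families of vectors [Th. 1] |
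| At most 1 | CE and MRE are polynomial | Eight lemmas on coherent domains, alternating edge colorings, strong components and antichains, then Dilworth's theorem and a maximum flow | Two lemmas and one minimum cut [Th. 2] |

The network also handles the case in which filling in the missing bit of $a$ has a rational cost $w(a)\ge0$. Give the two arcs (A) of such an example capacity $w(a)$, and replace the bound $m$ by $\sum_a w(a)$ in the large capacities and in Lemma 2. Lemmas 1 and 2 then hold, with the same proofs, for weighted errors and weighted sizes. Any polynomial time minimum cut algorithm therefore finds a cheapest robust assignment.

Both proofs use the freedom to choose the values of $f$ independently at different points. The results of [3] on restricted classes, such as threshold, Horn and $k$-DNF functions, are separate statements and have not been treated here.

## References

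[1] E. Boros, T. Ibaraki, K. Makino, Boolean analysis of incomplete examples, in: Algorithm Theory—SWAT'96, Lecture Notes in Computer Science, Vol. 1097, Springer, Berlin, 1996, pp. 440–451.

[2] E. Boros, T. Ibaraki, K. Makino, Error-free and best-fit extensions of partially defined Boolean functions, Inform. and Comput. 140 (1998) 254–283.

[3] E. Boros, T. Ibaraki, K. Makino, Logical analysis of binary data with missing bits, Artificial Intelligence 107 (1999) 219–263.

[4] E. Boros, T. Ibaraki, K. Makino, Variations on extending partially defined Boolean functions with missing bits, Inform. and Comput. 180 (2003) 53–70.

[5] S. Chaubal, Mutual-visibility $k$-colouring is NP-complete for every fixed diameter, arXiv:2611.01012, 2026.

[6] Y. Crama, P.L. Hammer, T. Ibaraki, Cause-effect relationships and partially defined Boolean functions, Ann. Oper. Res. 16 (1988) 299–326.

[7] L.R. Ford, D.R. Fulkerson, Flows in Networks, Princeton University Press, Princeton, NJ, 1962.

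[8] M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976) 237–267.

[9] D.S. Hochbaum, Solving integer programs over monotone inequalities in three variables: A framework for half integrality and good approximations, European J. Oper. Res. 140 (2002) 291–321.

[10] T. Koana, V. Froese, R. Niedermeier, The complexity of binary matrix completion under diameter constraints, arXiv:2002.05068, 2020.

[11] L. Lovász, Coverings and colorings of hypergraphs, in: Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing, Utilitas Mathematica, Winnipeg, 1973, pp. 3–12.

[12] J.-C. Picard, Maximal closure of a graph and applications to combinatorial problems, Management Sci. 22 (1976) 1268–1272.
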